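# A Short Proof that PAC Learners Achieve High Recall and High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diochnos and Trafalis showed that every probably approximately correct (PAC) learner can be made to achieve high recall and high precision, even when the rate $p$ of the minority class is unknown. We give a short, self-contained proof of their theorem. One line bounds recall and precision together, and one comparison of two coins controls the estimate of $p$. No concentration inequality is quoted. The proof is shortest when the pre-processing phase simply waits for a fixed number of minority examples, which also lowers its cost from $\mathcal{O}(p^{-2}\ln(1/(p\delta)))$ to $\mathcal{O}(p^{-1}\ln(2/\delta))$ examples. The same comparison handles the original pre-processing algorithm, so we also obtain the theorem in its original form.

## 1 Introduction

In the PAC model [11] a hypothesis is judged by its risk. This measure says little when positive examples are rare, since a rule that always answers "negative" is then almost always right. Under such *class imbalance* one also wants the hypothesis to find most positive instances (*recall*) and to be usually right when it answers "positive" (*precision*).

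Diochnos and Trafalis [6] added these two goals to the PAC model. Their main theorem says that any PAC learner can meet them. One first computes a lower bound $p_b$ on the minority rate $p$, and then asks the learner for risk proportional to $p_b$. Our aim is to prove this theorem with as little machinery as possible.

### 1.1 Related Work

The argument of [6] has two parts. The first bounds the recall and then uses that bound to control the precision, at the price of a restriction on the recall parameter and a factor of 2. The second finds $p_b$ by repeatedly halving a guess, in the manner of Angluin and Laird [1]. This calls for a confidence budget for each round, a bound on the number of rounds, and a sum of sample sizes.

Juba and Le [10] had earlier related precision and recall to the risk divided by $p$. Recently Diochnos, Lin and Yu [5] extended the framework of [6] to noisy labels, again estimating $p$ in rounds. They also removed the restriction and the factor of 2, so those improvements are not ours. We derive them from the familiar fact that the Jaccard index [9] is at most the recall and at most the precision.

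Sampling until a fixed number of successes is due to Haldane [7]. Dagum, Karp, Luby and Ross [4] showed that it estimates a mean to a given relative error at optimal cost, up to a constant; see also [8]. Our comparison of two coins is the classical exponential tilting behind Chernoff's bound [3], in the likelihood-ratio form of Wald [12]. We claim none of these tools as new. Our contribution is the short proof that they give together.

### 1.2 Contributions and Organization of the Paper

Section 2 gives the definitions and states the theorem of [6]. Section 3 contains the whole proof, which relies on no outside result.

In Sections 3.1 and 3.2, one symmetric inequality replaces the two-step treatment of recall and precision.

In Section 3.3 we remove the rounds from the pre-processing phase. If $N$ examples are needed to see $k$ positive ones, then $k/2<pN<2k$ with high probability. This one statement says that $p_b=k/(2N)$ is below $p$, that it is above $p/4$, and that few examples were drawn. The lemma behind it also covers the halving algorithm of [6], and only there do we need to sum over rounds.

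Section 4 shows, using monotone conjunctions, that the cost of waiting is optimal up to a constant. Section 5 concludes.

Our comparisons refer to the algorithms and the structure of the arguments as described in [5, 6]. We have not compared line by line with the supplementary material of [6] or with the proof of the precision bound in [5].

## 2 Preliminaries

Labels lie in $\{0,1\}$, and 1 marks the minority (positive) class. We write $\ln$ for the natural logarithm and $\lg$ for the logarithm in base 2. The parameters $\varepsilon,\delta,\gamma,\xi$ lie in $(0,1)$.

### 2.1 Probably Approximately Correct Learning

Fix an instance space $\mathcal X$, a concept class $\mathcal C$, a hypothesis space $\mathcal H$, and a set $\mathcal D$ of distributions over $\mathcal X$. For unknown $c\in\mathcal C$ and $D\in\mathcal D$, the learner receives independent examples $(x,c(x))$ with $x\sim D$. Throughout,
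$$p=\mathbf{Pr}_{x\sim D}(c(x)=1)>0 .$$

**Definition 2.1 (Risk, Recall, Precision).** For a hypothesis $h$ and $x\sim D$,
$$\begin{aligned}
R_D(h,c)&=\mathbf{Pr}(h(x)\neq c(x)),\\
\mathrm{Rec}_D(h,c)&=\mathbf{Pr}(h(x)=1\mid c(x)=1),\\
\mathrm{Prec}_D(h,c)&=\mathbf{Pr}(c(x)=1\mid h(x)=1).
\end{aligned}$$
The precision is defined when $\mathbf{Pr}(h(x)=1)>0$. We call $h$ *reliable* if its risk is at most $\varepsilon$, its recall is at least $1-\gamma$, and its precision is at least $1-\xi$.

**Definition 2.2 (PAC Learner).** An algorithm $L$ is a *PAC learner* if, for all $\varepsilon,\delta$, all $c\in\mathcal C$ and all $D\in\mathcal D$, it returns with probability at least $1-\delta$ an $h\in\mathcal H$ of risk at most $\varepsilon$. Its sample size must be polynomial in $1/\varepsilon$, $1/\delta$, the dimension $n$ of the instances, and the representation size of $c$. It is *efficient* if its running time is polynomial too.

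*PAC learning with high recall and high precision* asks that, with probability at least $1-\delta$, the algorithm return a reliable hypothesis after polynomially many examples. The polynomial may now also depend on $1/\gamma$, $1/\xi$ and $1/p$, or on $1/p_b$ when a bound $p_b$ is supplied. Dependence on the minority rate is not listed in [6, Definition 3.3], but it is present in the bounds of that paper and is explicit in [5]. Section 4 shows that it is unavoidable.

### 2.2 Known Results

Below is the pre-processing algorithm of [6], written in terms of the guess $q=2^{-(i+2)}$ tested in round $i$.

> **Algorithm 1 (Halving [6]).** For $q=\frac18,\frac1{16},\frac1{32},\dots$, draw
> $$m_q=\left\lceil \frac{1}{2q^2}\ln\frac{1}{2q\delta}\right\rceil$$
> examples. If more than $2qm_q$ of them are positive, stop and return $p_b=q$.

The following is the result that we prove anew.

**Theorem 2.1 ([6, Theorems 3.1 and 3.2]).** *Let $L$ be a PAC learner and let $\gamma\le 1/2$.*

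1. *If $0<p_b\le p$, every hypothesis of risk at most $\min\{\varepsilon,\gamma p_b,\xi p_b/2\}$ is reliable.*
2. *With probability at least $1-\delta/2$, Algorithm 1 uses $\mathcal O\big(\frac1{p^2}\ln\frac1{p\delta}\big)$ examples and returns $p_b$ with $p/8\le p_b<p$.*
3. *Running $L$ with the risk bound in part 1 achieves PAC learning with high recall and high precision, whether $p_b$ is supplied or computed by Algorithm 1.*

## 3 PAC Learning with High Recall and High Precision

### 3.1 One Lower Bound for Recall and Precision

Recall and precision are fractions with the same numerator. We enlarge their denominators to a common one.

**Proposition 3.1.** *If $R_D(h,c)<p$, then the recall and the precision of $h$ are defined, and both are at least $1-R_D(h,c)/p$.*

*Proof.* Let $a=\mathbf{Pr}(h=1\text{ and }c=1)$ and $u=\mathbf{Pr}(h=1\text{ or }c=1)$. Then $u\ge p$ and $a=u-R_D(h,c)>0$. The recall is $a/\mathbf{Pr}(c=1)$ and the precision is $a/\mathbf{Pr}(h=1)$. Both denominators lie in $[a,u]$, so both fractions are at least
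$$\frac au=1-\frac{R_D(h,c)}{u}\ \ge\ 1-\frac{R_D(h,c)}{p}.\qquad\square$$

### 3.2 Implications

**Theorem 3.1.** *If $0<p_b\le p$, then every hypothesis of risk at most $\min\{\varepsilon,\gamma p_b,\xi p_b\}$ is reliable.*

*Proof.* We have $R_D(h,c)\le\varepsilon$ and $R_D(h,c)/p\le\min\{\gamma,\xi\}<1$. Apply Proposition 3.1. $\square$

Thus, when $p_b$ is supplied, one call to $L$ suffices.

### 3.3 Lower Bound on the Minority Class Rate

When $p_b$ is not supplied, the simplest way to obtain it is to wait.

> **Algorithm 2 (Waiting; cf. [4, 7]).** Let $k=\lceil 6\ln(4/\delta)\rceil$. Draw examples until $k$ of them are positive. If this takes $N$ examples, return $p_b=k/(2N)$.

A *sampling rule* draws examples one at a time and decides, from the labels seen so far, when to stop. Algorithm 2 is a sampling rule, and so is each round of Algorithm 1.

**Lemma 3.1.** *Suppose a sampling rule stops with probability 1. Let $N$ be the number of examples it draws and $K$ the number of positive ones. For every real $t>0$, each of the events*
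$$\text{(a)}\ \ K\ge t\ \text{ and }\ pN\le t/2,\qquad\qquad \text{(b)}\ \ K\le t\ \text{ and }\ pN\ge 2t$$
*has probability at most $e^{-t/6}$.*

*Proof.* The labels are tosses of a coin of bias $p$. For $z>0$, consider a second coin that shows 1 with probability $zp/s$ and 0 with probability $(1-p)/s$, where $s=1+(z-1)p$. The probability of a string of $N$ labels with $K$ ones under the first coin equals its probability under the second coin times
$$s^Nz^{-K}\le e^{(z-1)pN}z^{-K}.$$
With $z=2$, this factor is at most $e^{t/2}2^{-t}$ on event (a). With $z=1/2$, it is at most $e^{-t}2^{t}$ on event (b). Both values are at most $e^{-t/6}$, since $2/3<\ln 2<5/6$. Now sum over the strings in the event at which the rule stops. These are mutually exclusive outcomes, so their probabilities under the second coin add up to at most 1. $\square$

**Corollary 3.1 (Waiting).** *With probability at least $1-\delta/2$, Algorithm 2 draws fewer than $2k/p$ examples and returns $p_b$ with $p/4<p_b<p$.*

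*Proof.* Since $p>0$, the algorithm stops with probability 1, and then $K=k$. By Lemma 3.1 with $t=k$, we have $k/2<pN<2k$ except with probability at most $2e^{-k/6}\le\delta/2$. This gives all three claimed inequalities. $\square$

The next corollary is needed only to recover Theorem 2.1 with its original algorithm.

**Corollary 3.2 (Halving).** *With probability at least $1-\delta/2$, Algorithm 1 draws at most $\frac{86}{p^2}\ln\frac4{p\delta}$ examples and returns $p_b$ with $p/8\le p_b<p$.*

*Proof.* Let $q^*$ be the largest guess that is at most $p/4$. Either $q^*=1/8$ or $2q^*>p/4$, so $q^*\ge p/8$.

Apply Lemma 3.1 to the round with guess $q$, taking $N=m_q$ and $t=2qm_q$. Since $q\le 1/8$, we have $t\ge 8\ln\frac1{2q\delta}$, so $e^{-t/6}\le 2q\delta$. By (a), a guess $q\ge p$ is accepted with probability at most $2q\delta$. By (b), the guess $q^*$ is rejected with probability at most $2q^*\delta$. All the guesses add up to $1/4$, so with probability at least $1-\delta/2$ none of these events occurs.

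In that case $q^*\le p_b<p$. Using $\lceil x\rceil\le 2x$ for $x\ge1$, the number of examples drawn is at most
$$\sum_{q\ge q^*}m_q\ \le\ \frac{4}{3(q^*)^2}\ln\frac1{2q^*\delta}\ \le\ \frac{86}{p^2}\ln\frac4{p\delta}.\qquad\square$$

We can now prove the main theorem.

**Theorem 3.2.** *Let $L$ be a PAC learner and let $\varepsilon,\delta,\gamma,\xi\in(0,1)$. Compute $p_b$ by Algorithm 1 or Algorithm 2. Then run $L$ on fresh examples, with failure probability $\delta/2$ and risk bound*
$$r=\min\{\varepsilon,\gamma p_b,\xi p_b\}\qquad\text{or, as in [6],}\qquad r=\min\{\varepsilon,\gamma p_b,\xi p_b/2\}.$$
*With probability at least $1-\delta$, the bounds of the corresponding corollary hold and the output is reliable. This procedure PAC learns $\mathcal C$ with high recall and high precision without prior knowledge of $p$, and it is efficient if $L$ is.*

*Proof.* The bounds of the corollary fail with probability at most $\delta/2$. Given any value of $p_b$, the learner misses the risk bound $r$ with probability at most $\delta/2$, because its examples are fresh. If neither failure occurs, then $p_b<p$ and Theorem 3.1 shows that the output is reliable. Moreover, $p_b\ge p/8$ gives $r\ge\min\{\varepsilon,\gamma p,\xi p\}/16$. Hence the total sample size is polynomial, and so is the running time if $L$ is efficient. $\square$

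Theorem 3.1, Corollary 3.2 and Theorem 3.2 give the three parts of Theorem 2.1, in that order. As in [6], realizability is not assumed and $\mathcal D$ is arbitrary.

**Remark 3.1.** The bounds on $p_b$ in Corollary 3.2 used only $m_q\ge\frac3q\ln\frac1{2q\delta}$. They therefore hold for the larger rounds that [6] permits, and also for much smaller ones. The guess $q^*$ is tested in round $\max\{1,\lceil\lg(1/p)\rceil\}\le\lceil\lg(3/(2p))\rceil$, which recovers the bound on the number of rounds in [6, Lemma 3.1].

## 4 Case Study: Monotone Conjunctions

This section is not needed for the proof. It shows that the dependence on $1/p$ is necessary already for monotone conjunctions over two variables. The argument is the standard one with rarely seen instances; see [2].

**Proposition 4.1.** *Let $\gamma=\xi=1/3$ and $p\le1/4$. Let $D$ give probabilities $p$, $p$ and $1-2p$ to the instances $10$, $01$ and $00$. Suppose that for each of the targets $x_1$ and $x_2$, with probability at least $1-\delta$, an algorithm returns a reliable hypothesis after at most $m$ examples. Then $m\ge\frac1{4p}\ln\frac1{2\delta}$.*

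*Proof.* Both targets have minority rate $p$. A hypothesis with positive recall for both must label $10$ and $01$ positive, so its precision is at most $1/2$. Hence no hypothesis is reliable for both targets.

With probability $(1-2p)^m$, the first $m$ instances all equal $00$, and the algorithm sees the same examples under either target. The two failure probabilities therefore add up to at least $(1-2p)^m\ge e^{-4pm}$. Thus $2\delta\ge e^{-4pm}$. $\square$

For $\delta\le1/4$, the overhead of Algorithm 2 is therefore within a constant factor of what any learner needs on this problem. Table 1 compares it with the overhead reported in [6].

**Table 1:** Upper bounds on the number of examples used to compute $p_b$ with confidence $0.95$. For Algorithm 2 this means $\delta=0.1$ and $k=23$.

| Minority rate $p$ | Algorithm 1, from [6, Table 1] | Algorithm 2 |
|---|---|---|
| 10% | 68,069 | 460 |
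| 1% | 9,016,964 | 4,600 |
| 0.1% | 1,122,743,726 | 46,000 |

## 5 Conclusion

The theorem of Diochnos and Trafalis follows from two elementary facts. Recall and precision are both at least $1-R_D(h,c)/p$, and the time needed to see $k$ positive examples is within a factor of 2 of $k/p$, except with probability exponentially small in $k$. The proof of the second fact also validates the original halving algorithm. Under label noise the waiting time measures the noisy positive rate instead of $p$, and it would be interesting to find an equally short argument in the setting of [5].

## References

[1] D. Angluin and P. D. Laird. Learning from noisy examples. *Machine Learning*, 2(4):343–370, 1987.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[3] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

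[4] P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, 29(5):1484–1496, 2000.

[5] D. I. Diochnos, K.-H. S. Lin, and T.-H. Yu. Binary imbalanced classification under random classification noise. arXiv:2612.39080, 2026.

[6] D. I. Diochnos and T. B. Trafalis. Learning reliable rules under class imbalance. In *SIAM International Conference on Data Mining (SDM)*, 2021.

[7] J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 33(3):222–225, 1945.

[8] M. Huber. An unbiased estimate for the mean of a {0,1} random variable with relative error distribution independent of the mean. arXiv:1309.5413, 2013.

[9] P. Jaccard. The distribution of the flora in the alpine zone. *New Phytologist*, 11(2):37–50, 1912.

[10] B. Juba and H. S. Le. Precision-recall versus accuracy and the role of large data sets. In *AAAI Conference on Artificial Intelligence*, 2019.

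[11] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

[12] A. Wald. *Sequential Analysis*. John Wiley, 1947.
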